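# Two Kinds of Dependency Function: a Classification, and the Uniqueness of the BP Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measures of dependence are usually justified by checking a list of desirable properties. This leaves open which other measures would have passed the same check. We answer this question for a list built around one qualitative principle: if variables are combined at random, the score of the result is determined by the scores of the parts. No formula or functional form is assumed. Up to a change of scale, every regular margin-free measure obeying the principle is of one of two kinds. Either it is a Csiszár $f$-information, or it lies within constant factors of an $L^r$ version of Chatterjee's coefficient. If we also impose the unambiguity property of Berkelmans, Bhulai, van der Mei and Pries, exactly two measures remain: their BP dependency function and Trutschnig's $\zeta_1$. Only the first is invariant under isomorphisms, and only the second reserves the score 1 for functional dependence. We also obtain an axiomatic characterization of Chatterjee's coefficient.

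## 1. Introduction

Since Rényi [15], a new measure of dependence has customarily been accompanied by a list of properties that it satisfies. Later lists were given in [16], [11], [13] and [3], among others. Such a list shows that a measure is acceptable. To choose a measure, however, one also needs to know the alternatives.

The list of Berkelmans et al. [3] contains an unusually demanding item, called *unambiguity*. If $X$ is selected at random from independent random variables $Y_1,\dots,Y_N$, then the dependency of $Y_i$ on $X$ must equal the probability that $Y_i$ is selected. They show that their whole list is satisfied by
$$\mathrm{BP}(Y|X)=\frac{\mathrm{UD}(X,Y)}{\mathrm{UD}(Y,Y)},\qquad \mathrm{UD}(X,Y)=\|\mu_{X,Y}-\mu_X\times\mu_Y\|,$$
where $\mu$ denotes a law and $\|\cdot\|$ is the total variation norm.

Is BP the only solution? It is not, as Section 3 shows. But unambiguity suggests a more general demand. It predicts the score after a random selection among variables that score 0 or 1. We ask that the score also be predictable when the variables have intermediate scores, without prescribing how. This turns out to be enough for a classification.

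The two kinds of measure that emerge are both familiar. The first compares the joint law with the product of its marginals by an $f$-divergence. It includes the copula correlation of Ding and Li [8], which is BP for continuous variables, and whose *robust equitability* is a precursor of unambiguity. The second compares conditional and marginal distribution functions. It includes Trutschnig's $\zeta_1$ [17], the coefficient $\xi$ of Dette, Siburg and Stoimenov [7] and Chatterjee [5], and their $L^r$ versions [11]; see [2] for related families.

These papers construct measures and verify their properties. Characterizations are known for finite tables, for instance for segregation indices [9, 1] and for the $\chi^2$ dissimilarity [4]. The closest is that of Frankel and Volij [9], whose independence axiom resembles our property III.5. We know of no earlier result that derives both kinds from common axioms, or that characterizes BP, $\zeta_1$ or $\xi$.

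This paper makes three contributions:

- We prove that only these two kinds of dependency function exist (Theorem 1).
- We determine all those that also respond predictably to noise, and thereby characterize $\xi$ (Theorem 2).
- We show that exactly two are unambiguous, and thereby characterize BP and $\zeta_1$ (Theorem 3).

Section 2 states the properties and Section 3 checks them for specific measures. Section 4 contains the classification, Section 5 the uniqueness results, and Section 6 their limitations. The proof of Theorem 1 is in the appendix.

## 2. Desired Properties under Random Selection

A *dependency function* $D$ assigns a *score* $D(Y|X)$ to the joint law of a *predictor* $X$ and a *target* $Y$. The predictor takes values in a Polish space. The target is real and not a.s. constant, and it is *continuous* if it has no atoms. For functions invariant under isomorphisms, this also covers categorical and vector-valued targets.

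We keep the labels of [3]:

- II.1: $D$ is not symmetric.
- II.2: $0\le D\le1$.
- II.3: $D(Y|X)=0$ if and only if $X$ and $Y$ are independent.
- II.4: $D(Y|X)=1$ if $Y$ is a function of $X$.
- II.5 (unambiguity): $D(Y_i|Y_S)=\mathbb P(S=i)$ for independent $Y_1,\dots,Y_N,S$.
- II.6: $D$ applies to all types of variables.
- II.7: $D$ is invariant under isomorphisms of either variable.
- II.8: $D(Y|g(X))\le D(Y|X)$ for measurable $g$.

Our list uses four operations. In each, the added randomness is independent of everything else. The selector $S$ equals 1 with probability $\lambda$ and 2 otherwise.

- *Pooling.* The predictor $X_1\oplus_\lambda X_2=(S,X_S)$ reports one of two measurements and says which. With $*$ a constant, $Y\oplus_t*$ reveals $Y$ with probability $t$.
- *Stacking.* Continuous targets with $Y_1<b<Y_2$, for a constant $b$, are combined into $Y_S$.
- *Tie-breaking.* With $V$ uniform on $[0,1]$, put $Y^*=(1-V)F_Y(Y-)+VF_Y(Y)$. This variable is uniform on $[0,1]$, and $Y$ is a function of it.
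- *Dilution.* The predictor $X^{(t)}$ equals $X$ with probability $t$. Otherwise it is an independent copy of $X$, and the replacement is not reported.

**Desired property III.1 (Range and extremes):** II.2, II.3 and II.4 hold.

**Desired property III.2 (Margin-free):** $D(g(Y)|X)=D(Y|X)$ if $g$ is strictly monotone on the range of $Y$. This is much weaker than II.7.

**Desired property III.3 (Data processing):** II.8 holds.

**Desired property III.4 (Regularity):** Let $Y$ be uniform on $[0,1]$. The *calibration curve*
$$\varphi(t)=D(Y\,|\,Y\oplus_t*)$$
is continuous on $[0,1]$. Moreover, $D(Y|X)\le\liminf D(Y|X_n)$ whenever $(X_n,Y)\to(X,Y)$ in law.

Only lower semicontinuity can be required here, since functionally dependent pairs can converge to an independent pair.

**Desired property III.5 (Pooling):** $D(Y|X_1\oplus_\lambda X_2)$ is determined by $D(Y|X_1)$, $D(Y|X_2)$, $\lambda$ and the law of $Y$.

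For example, suppose that patients are allocated at random to one of two diagnostic tests. Replacing one test by another with the same score should not change the score of the whole procedure.

**Desired property III.6 (Stacking):** For stacked targets, $D(Y_S|X)$ is determined by $D(Y_1|X)$, $D(Y_2|X)$, $\lambda$ and the laws of $Y_1$ and $Y_2$.

**Desired property III.7 (Tie-breaking):** $D(Y|X)$ is determined by $D(Y^*|X)$ and the law of $Y$.

**Desired property III.8 (Dilution):** $D(Y|X^{(t)})$ is determined by $D(Y|X)$, $t$ and the law of $Y$.

In III.5–8, "determined by" means only that some function gives the score. That function is not assumed to be linear, monotone or measurable.

## 3. Assessment of the Properties for Specific Measures

Call $f:[0,\infty)\to\mathbb R$ *admissible* if it is convex and continuous, is not affine on any neighbourhood of 1, and satisfies $f(0)=1$, $f(1)=0$ and $f(u)/u\to0$ as $u\to\infty$. Let $u$ be the density of the absolutely continuous part of $\mu_{X,Y}$ with respect to $\mu_X\times\mu_Y$. For continuous $Y$ and $r\ge1$, define
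$$I_f(Y|X)=\int f(u)\,d(\mu_X\times\mu_Y),$$
$$\Lambda_r(Y|X)=\frac{(r+1)(r+2)}2\,\mathbb E\int|F_{Y|X}-F_Y|^r\,dF_Y .$$
The $I_f$ are the normalized bounded $f$-informations. The condition at infinity removes the usual term for the singular part. We write $B_r$ for $I_f$ with $f(u)=(1-u)_+^r$. On continuous targets, $B_1=\mathrm{BP}$, $\Lambda_1=\zeta_1$ and $\Lambda_2=\xi$.

Both families satisfy III.1–6. They are linear under pooling, so $\varphi(t)=t$. Under stacking, the two scores are added with weights $\lambda,1-\lambda$ for $I_f$, and with weights $\lambda^{r+1},(1-\lambda)^{r+1}$ for $\Lambda_r$. The remaining properties of $I_f$ are standard facts on $f$-divergences [12].

For $\Lambda_r$, properties III.1–3 follow from the definition and Jensen's inequality. For uniform $Y$, convex duality gives
$$\mathbb E|F_{Y|X}(y)-y|^r=\sup_g\mathbb E\big[g(X)(\mathbf 1_{Y\le y}-y)-\psi(g(X))\big],$$
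where $\psi$ is the conjugate of $|\cdot|^r$ and $g$ is bounded and continuous with values in the domain of $\psi$. Lower semicontinuity follows by Fatou's lemma. Finally, dilution multiplies both $B_r$ and $\Lambda_r$ by $t^r$.

The next examples show that II.1–8 have solutions other than BP. Let $K_y$ be the law of $X$ given $Y=y$, and let $Y'$ be an independent copy of $Y$.

**Example 1.** Put $D_i(Y|X)=H_i(Y|X)/H_i(Y|Y)$, where
$$H_1=\big(\mathbb E\|K_Y-\mu_X\|^2\big)^{1/2},\qquad H_2=\mathbb E\|K_Y-K_{Y'}\|.$$
Markov kernels contract total variation, and selection with probability $p$ multiplies the signed measures in these formulas by $p$. It follows that both functions satisfy II.2–8. For uniform $X$ and $Y=\mathbf 1_{X>1/2}$, the two directions score 1 and $1/2$, which gives II.1.

Both satisfy III.7, and both inherit lower semicontinuity from total variation. In addition, $D_1^2$ is linear under stacking and $D_2$ is linear under pooling. Yet if $Y$ is uniform and $X$ is binary with $\mathbb P(X=1|Y)=Y$, then
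$$\mathrm{BP}=1/4,\qquad D_1=1/\sqrt{12},\qquad D_2=1/3 .$$

**Example 2.** Let $f(u)=\frac12\big((1-u)_++(2-u)_+-1\big)$. Use $I_f$ for continuous targets and BP for all others. In the setting of II.5 with a continuous target we have $u\le1$, where $f(u)=1-u$. Hence this function satisfies II.1–8 and III.1–6.

**Example 3.** Add the mass of the singular part of $\mu_{X,Y}$ to $\mathrm{UD}(X,Y)$, and divide by the value at $X=Y$. The result satisfies II.1–8 and III.5–7.

*Table 1. Properties on continuous targets. The crosses under III.5, III.6 and III.8 follow from Theorem 2.*

| Measure | III.1–4 | III.5 | III.6 | III.8 | II.5 | II.7 |
|---|---|---|---|---|---|---|
| BP | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| $\zeta_1$ | ✓ | ✓ | ✓ | ✓ | ✓ | ✗ |
| $\xi$ | ✓ | ✓ | ✓ | ✓ | ✗ | ✗ |
| Hellinger, $f=1-\sqrt u$ | ✓ | ✓ | ✓ | ✗ | ✗ | ✓ |
| $D_1$ | ✓ | ✗ | ✓ | ✓ | ✓ | ✓ |
| $D_2$ | ✓ | ✓ | ✗ | ✓ | ✓ | ✓ |

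## 4. The Two Kinds of Dependency Function

### 4.1 Classification

**Theorem 1.** *Let $D$ satisfy III.1–6. Then $\varphi$ is an increasing homeomorphism of $[0,1]$. On continuous targets, $J=\varphi^{-1}\circ D$ satisfies*
$$J(Y|X_1\oplus_\lambda X_2)=\lambda J(Y|X_1)+(1-\lambda)J(Y|X_2),\tag{1}$$
*and one of the following holds.*

*(i) $J=I_f$ for an admissible $f$.*

*(ii) There are $r\ge1$ and $C<\infty$ such that $C^{-1}\Lambda_r\le J\le C\Lambda_r$. If $r=1$, then $J=\Lambda_1$.*

The comparison in (ii) cannot in general be replaced by equality; see Appendix A.8.

The idea of the proof is as follows. Pooling makes $J$ linear, and linearity forces the stacking weights to be $\lambda^\alpha$ and $(1-\lambda)^\alpha$ for some $\alpha\ge1$. If $\alpha=1$, we show that $J$ cannot see the order of the values of $Y$, which leads to (i). If $\alpha>1$, convexity allows $F_{Y|X}-F_Y$ to be cut into short pieces. This leads to (ii) with $r=\alpha-1$, and rules out $1<\alpha<2$.

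Case (ii) is incompatible with II.7. Indeed, under II.7 all binary digits of a uniform $Y$ are equally good predictors, whereas $\Lambda_r$ of the $n$th digit tends to 0. Thus, on continuous targets, *III.1–6 and II.7 characterize the bounded $f$-informations up to a change of scale.*

### 4.2 Functions that respond predictably to dilution

**Theorem 2.** *On continuous targets, $D$ satisfies III.1–6 and III.8 if and only if*
$$D=\varphi\circ B_r\qquad\text{or}\qquad D=\varphi\circ\Lambda_r$$
*for some $r\ge1$ and some increasing homeomorphism $\varphi$ of $[0,1]$.*

*Proof.* Sufficiency follows from Section 3.

Conversely, take $Y$ uniform and write $J(Y|X^{(t)})=\psi_t(J(Y|X))$. Dilution commutes with pooling in law, so (1) shows that $\psi_t$ is affine. As $\psi_t(0)=0$, we have $\psi_t(a)=\psi(t)a$. Diluting twice shows that $\psi$ is multiplicative. Also $0<\psi(t)\le t$ for $t>0$, by III.1, III.3 and (1). Therefore
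$$J(Y|X^{(t)})=t^sJ(Y|X)\quad\text{for some }s\ge1.\tag{2}$$

In case (ii), this forces $s=r$. If $r=1$ we are done. If $r>1$, the limit (13) and Lemma 1 of the appendix show that $J$ is a constant multiple of $\Lambda_r$. Taking $X=Y$ shows that the constant is 1.

In case (i), put $g(u)=f(u)-f'_-(1)(u-1)$. Let $X$ and $Y$ be uniform, with a joint density that depends only on $Y-X \bmod 1$ and takes the two values $1+a$ and $1-b$. Then (2) reads
$$b\,g(1+ta)+a\,g(1-tb)=t^s\big(b\,g(1+a)+a\,g(1-b)\big).$$
Dividing by $b$ and letting $b\downarrow0$ gives $g(1+ta)=t^sg(1+a)$. It follows that $g(1-tb)=t^sg(1-b)$ as well. Hence
$$g(u)=c_+(u-1)_+^s+c_-(1-u)_+^s .$$
If $s>1$, then $c_+=0$, because $g$ grows at most linearly. If $s=1$, then $(u-1)_+=(1-u)_++(u-1)$. In both cases $f$ is a linear combination of $(1-u)_+^s$ and $u-1$. Admissibility gives $f=(1-u)_+^s$. ∎

**Corollary 1.** *On continuous targets, Chatterjee's $\xi$ is the only function satisfying III.1–6 such that $D(Y|Y\oplus_t*)=t$, $D(Y|X^{(t)})=t^2D(Y|X)$, and $D(Y|X)=1$ only if $Y$ is a function of $X$.*

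*Proof.* Theorem 2 leaves $B_2$ and $\Lambda_2$. The last requirement holds for $\Lambda_2$ [7, 5]. It fails for $B_2$, since $B_2(Y|Y^2)=1$ for $Y$ uniform on $(-1,1)$. ∎

## 5. Uniqueness of the Berkelmans-Pries Dependency Function

Extend $\zeta_1$ to all targets by
$$\zeta_1(Y|X)=\frac{\Lambda_1(Y^*|X)}{\Lambda_1(Y^*|Y)} .$$
The same formula with $B_1$ in place of $\Lambda_1$ gives BP. Indeed, $\mathrm{UD}(X,Y^*)=\mathrm{UD}(X,Y)$, because each of $Y$ and $Y^*$ is obtained from the other by a Markov kernel.

**Theorem 3.** *Exactly two dependency functions satisfy III.1–7 and unambiguity, namely $\mathrm{BP}$ and $\zeta_1$.*

*Proof.* We first check that both qualify. Let $H$ be $B_1$ or $\Lambda_1$.

**Properties III.1–7:** The variables $X$ and $Y^*$ are conditionally independent given $Y$. Jensen's inequality therefore gives
$$H(Y^*|X)\le H(Y^*|Y),\tag{3}$$
with equality if $Y$ is a function of $X$. The left side vanishes exactly when $X$ and $Y$ are independent. This proves III.1. A strictly monotone map of $Y$ preserves $Y^*$ or replaces it by $1-Y^*$, jointly in law with $X$, which gives III.2. Properties III.3–6 follow from Section 3, and III.7 holds by definition.

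**Property II.5:** Let $\nu=\mu_{X,Y^*}-\mu_X\times\mu_{Y^*}$. Then
$$B_1(Y^*|X)=\tfrac12\|\nu\|,\qquad \Lambda_1(Y^*|X)=3\int_0^1\|\nu(\,\cdot\times[0,y])\|\,dy .$$
If $X$ selects $Y$ with probability $p$, then $\nu$ is $p$ times the corresponding measure for $X=Y$. So both scores equal $p$.

**No other solutions:** Let $D$ have the stated properties, and let $Y$ be any target. Apply II.5 to $Y$ and an independent $Y_2$ taking two values that are not atoms of $Y$. The selected value then reveals the selector. By III.3 and III.5, we get $D(Y|Y\oplus_t*)=t$. In particular, $D=J$ on continuous targets.

By III.7, we can write $D(Y|X)=\psi_Y(J(Y^*|X))$. Taking $X=Y\oplus_t*$ and using (1) gives $\psi_Y(tJ(Y^*|Y))=t$. Here $J(Y^*|Y)>0$ by III.1. Consequently,
$$D(Y|X)=\frac{J(Y^*|X)}{J(Y^*|Y)}\quad\text{whenever this ratio is at most }1.\tag{4}$$
For $X=Y^{(t)}$ the ratio is at most $t$, by (1) and III.3. Moreover, $D(Y|Y^{(t)})=t$ by II.5. Hence
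$$J(Y^*|Y^{(t)})=t\,J(Y^*|Y).\tag{5}$$

In case (ii) of Theorem 1, the left side of (5) is $O(t^r)$. Thus $r=1$ and $J=\Lambda_1$.

In case (i), take $Y$ uniform on $n$ points. Then (5) says that
$$\tfrac1n f\big(1+(n-1)t\big)+\big(1-\tfrac1n\big)f(1-t)$$
is linear in $t\in[0,1]$. Both terms are convex, so both are affine. As $n$ is arbitrary, $f$ is affine on $[0,1]$ and on $[1,\infty)$. Thus $f=(1-u)_+$ and $J=B_1$.

In either case, (3) shows that (4) applies to every $X$. ∎

**Corollary 2.**

*(a) BP is the only function with properties II.1–8 that satisfies III.5–7 and is lower semicontinuous as in III.4. None of these four additional requirements can be dropped.*

*(b) $\zeta_1$ is the only unambiguous function satisfying III.1–7 that equals 1 only if $Y$ is a function of $X$.*

*Proof.* (a) BP satisfies II.1–8 by [3]. These properties imply III.1–3. Together with III.5 they give $\varphi(t)=t$, as above. So Theorem 3 applies, and it remains to exclude $\zeta_1$.

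Let $Y$ be uniform on $[0,1]$, let $X=\mathbf 1_{Y>1/2}$, and let $g$ exchange the two middle quarters of $[0,1]$. Then $\zeta_1(Y|X)=3/4$ and $\zeta_1(g(Y)|X)=3/8$, contrary to II.7. The four functions in Examples 1–3 show that each additional requirement is needed.

(b) BP is excluded because $\mathrm{BP}(Y|Y^2)=1$ for $Y$ uniform on $(-1,1)$. Now suppose that $\zeta_1(Y|X)=1$. Both sides of
$$\mathbb E|\mathbb P(Y^*\le y|X)-y|\le\mathbb E|\mathbb P(Y^*\le y|Y)-y|$$
are continuous in $y$, so equality holds for all $y$. At $y=F_Y(a)\in(0,1)$, equality forces $\mathbb P(Y\le a|X)\in\{0,1\}$ a.s. Thus $Y$ is a function of $X$. ∎

## 6. Discussion and Further Research

For an analyst who accepts unambiguity and III.1–7, one decision remains: whether the order of the target values matters. If it does not, the measure must be BP. If it does, the measure must be $\zeta_1$. In the first case, the use of total variation, the symmetry of the numerator and the normalization by $\mathrm{UD}(Y,Y)$ are all consequences of the properties.

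The results have three limitations. First, continuity of the calibration curve excludes unbounded quantities such as mutual information, which is infinite as soon as a continuous target is revealed with positive probability. A classification covering these would be of interest. Second, for $r>1$ and without III.8, we determine the solutions only up to constant factors. Third, without II.7 we treat only real targets. For vectors, the appropriate form of stacking remains to be found.

## Appendix A

### Notation

In A.1–A.7, $D$ satisfies III.1–6. By III.2, every continuous target can be replaced by a uniform one, so $Y$ is uniform on $[0,1]$ unless stated otherwise.

Two predictors are *equivalent* if each has a measurable image whose joint law with $Y$ is that of the other. Equivalent predictors have the same score, by III.3. Intervals are *non-overlapping* if their interiors are disjoint.

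### A.1 The linear scale

This step adapts the standard-gamble argument of utility theory [10]. Let $U$ be uniform and independent of $Y$. Put $E_t=(U,Y)$ if $U<t$, and $E_t=(U,*)$ otherwise. Then $E_s\oplus_\lambda E_t$ is equivalent to $E_{\lambda s+(1-\lambda)t}$.

In particular, $E_t$ is equivalent to $E_1\oplus_tE_0$. So $D(Y|E_t)=\varphi(t)$, by III.1 and III.5. Since $E_s$ is a function of $E_t$ for $s\le t$, the curve $\varphi$ is nondecreasing, from $\varphi(0)=0$ to $\varphi(1)=1$.

Suppose that $\varphi(s)=\varphi(t)$ with $s<t$. Pooling with $E_0$ gives $\varphi(\lambda s)=\varphi(\lambda t)$ for all $\lambda\in[0,1]$. Hence $\varphi(t)=\varphi((s/t)^nt)\to0$, contradicting III.1. Thus $\varphi$ is a homeomorphism.

Put $J=\varphi^{-1}\circ D$. Every $X$ has the same score as $E_{J(Y|X)}$, so III.5 yields (1). By iteration, (1) holds for any finite selector. In particular, adjoining finite-valued independent noise to $X$ does not change $J$. Forgetting the selector shows that $J$ is convex in the joint law.

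### A.2 The stacking exponent

Let $Y_1$ and $Y_2$ be uniform on $(0,\lambda)$ and $(\lambda,1)$, so that $Y_S$ is uniform. By III.6,
$$J(Y_S|X)=\Phi_\lambda\big(J(Y_1|X),J(Y_2|X)\big).$$
Every pair $(a,b)\in[0,1]^2$ occurs: take $Y_1,Y_2$ independent and $X=(Y_1\oplus_a*,Y_2\oplus_b*)$. Applying (1) to all three targets shows that $\Phi_\lambda$ is affine. It vanishes at the origin, so the reflection $y\mapsto1-y$ gives
$$\Phi_\lambda(a,b)=m(\lambda)a+m(1-\lambda)b .$$
By III.1, $m(\lambda)>0$ and $m(\lambda)+m(1-\lambda)\le1$.

A *profile* $(p,u)$ consists of a positive probability vector $p=(p_1,\dots,p_k)$ and measurable functions $u_x:\mathbb R\to[0,\infty)$ such that
$$\sum_xp_xu_x=1,\qquad \int(u_x-1)=0,$$
with all $u_x=1$ outside a bounded interval $I$. We say that $I$ *carries* the profile. Let $J_I(p,u)$ be the value of $J$ when $Y$ is uniform on $I$ and $\mathbb P(X=x|Y=y)=p_xu_x(y)$.

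Extending $I$ on one side to $I'$ multiplies $J_I$ by $m(|I|/|I'|)$. Extending twice shows that $m$ is multiplicative. Since $0<m<1$, we get $m(\lambda)=\lambda^\alpha$, and $m(1/2)\le1/2$ gives $\alpha\ge1$. Therefore
$$W(p,u)=|I|^\alpha J_I(p,u)$$
does not depend on the carrying interval. It has the following properties.

- **(W1)** $0\le W\le|I|^\alpha$, and $W>0$ unless $u=1$ a.e.
- **(W2)** $W$ is invariant under translation, reflection and relabelling of outcomes. Dilation by $\lambda$ multiplies it by $\lambda^\alpha$.
- **(W3)** $W(p,u+u'-1)=W(p,u)+W(p,u')$ for profiles carried by non-overlapping intervals.
- **(W4)** $W$ is an affine function of the measure $\sum_xp_x\delta_{u_x}$. Merging outcomes does not increase it, and it is convex in $u$.

For (W4), note that merging two outcomes with the same $u_x$ can be undone using finite-valued independent noise.

### A.3 Reduction to simple profiles

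A profile is *simple* if the $u_x$ are strictly positive step functions. It is *rational* if, in addition, $p$ and all values and jump points are rational.

**Lemma 1.** *Let $H$ be $\Lambda_r$, or $I_f$ with $f$ convex and continuous, $f(1)=0$ and $f(u)/u\to0$. If $aH\le J\le bH$ for all rational profiles on $[0,1]$, then this holds for all predictors.*

*Proof.* For a predictor with finitely many values, consider the channel $K=(p_xu_x)_x$ on $[0,1]$. The function $H$ is continuous under $L^1$ convergence of channels. The function $J$ is bounded and convex, so it is continuous in the supremum norm at channels bounded away from zero. The inequalities therefore extend to continuous positive channels.

Given any profile, shrink it onto $[\varepsilon,1-\varepsilon]$, average its translates over $[-\varepsilon,\varepsilon]$, and replace the resulting $u$ by $(1-\varepsilon)u+\varepsilon$. None of these steps increases $J$. For the averaging step, apply convexity to Riemann sums and then use lower semicontinuity. The new channels are continuous and positive, and they converge to $K$ in $L^1$. By lower semicontinuity, their values of $J$ converge to $J(K)$. This covers all finite-valued predictors.

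A general predictor may be taken to have values in $[0,1]$. Along $X_n=2^{-n}\lfloor2^nX\rfloor$, both $J$ and $H$ converge to their values at $X$, by data processing and lower semicontinuity. ∎

### A.4 The case $\alpha=1$

Fix $p$. A *letter* is a length together with a positive vector $v$ satisfying $\sum p_xv_x=1$. A *word* $\mathsf A$ is a finite sequence of letters, read as a step function $u$ on an interval of length $|\mathsf A|$. It is *balanced* if $\int(u-1)=0$. Balanced words are simple profiles, and $W$ is additive under their concatenation.

**Step 1: rotation.** Let $\mathsf{AB}$ be balanced. We claim that $W(\mathsf{AB})=W(\mathsf{BA})$.

Put $\delta=\int_{\mathsf A}(u-1)$, and choose $s_0>0$ such that $1\pm s_0\delta$ are positive vectors. Let $\mathsf O_s$ be the letter of length $R>1/s_0$ and value $1+s\delta$. The function
$$g(s)=W\big(\mathsf O_{-s}(\mathsf{AB})^n\mathsf O_s\big)$$
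is convex on $[-s_0,s_0]$, with values in $[0,2R+n|\mathsf{AB}|]$. Hence
$$|g(1/R)-g(0)|\le\frac{2R+n|\mathsf{AB}|}{Rs_0}.$$
Now $g(0)=nW(\mathsf{AB})$. At $s=1/R$, the words $\mathsf O_{-s}\mathsf A$ and $\mathsf{BO}_s$ are balanced, so $g(1/R)=(n-1)W(\mathsf{BA})+O(1)$. Divide by $n$, let $n\to\infty$, and then let $R\to\infty$. This proves the claim.

**Step 2: permutation.** Let $\mathsf a,\mathsf b$ be letters, with $\mathsf{abC}$ and $\mathsf{abC'}$ balanced. Rotating $\mathsf{abC\,baC'}$ into $\mathsf{C'ab\,Cba}$ gives
$$W(\mathsf{abC})+W(\mathsf{baC'})=W(\mathsf{abC'})+W(\mathsf{baC}).$$
So $\kappa=W(\mathsf{abC})-W(\mathsf{baC})$ does not depend on $\mathsf C$. By rotation, replacing $\mathsf{ab}$ by $\mathsf{ba}$ anywhere in a balanced word lowers $W$ by $\kappa$.

Passing from $\mathsf a^n\mathsf b^n\mathsf C^n$ to $\mathsf b^n\mathsf a^n\mathsf C^n$ takes $n^2$ such replacements. By (W1), $n^2|\kappa|\le n|\mathsf{abC}|$ for all $n$, so $\kappa=0$. Thus $W$ does not depend on the order of the letters.

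**Step 3: the sum form.** Let $p$ be uniform on $k$ points. For $v\in(0,\infty)^k$ with mean 1, form the balanced word consisting of all $k!$ permutations of $v$, each of length $1/k!$. Denote its value by $G(v)/k$. Then $G$ is symmetric and convex, and $0\le G\le k$.

Take a balanced word with letters $(\ell_i,v^i)$. Concatenate its $k!$ relabelled copies, each dilated by $1/k!$. This preserves $W$. Regrouping the letters by Step 2 gives
$$W=\frac1k\sum_i\ell_i\,G(v^i).\tag{6}$$

Next, let $v=(v',v'')$, where $v'$ and $v''$ both have mean 1 and have $k'$ and $k''$ entries. Consider the word of length 1 whose equally long letters are $(\sigma v',\tau v'')$, over all permutations $\sigma,\tau$. By (6), its value is $G(v)/k$. It is also the pooling, with weights $k'/k$ and $k''/k$, of profiles with values $G(v')/k'$ and $G(v'')/k''$. Therefore
$$G(v',v'')=G(v')+G(v'').$$

So $G$ is additive on the semigroup of multisets with mean 1, inside the free abelian group on $(0,\infty)$. It extends to the subgroup that they generate. Since $\mathbb R$ is divisible, it extends further to the whole group. Hence $G(v)=\sum_xf(v_x)$ for some $f:(0,\infty)\to\mathbb R$.

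**Step 4: regularity of $f$.** Any $a,b>0$ can be completed to a positive vector with mean 1. Convexity and symmetry of $G$ then give
$$f(ta+(1-t)b)+f((1-t)a+tb)\le f(a)+f(b),\qquad 0\le t\le1 .$$
Ng's theorem [14] states that a function on an open interval satisfying this inequality is the sum of a convex function and an additive function $A:\mathbb R\to\mathbb R$. As $\sum_xA(v_x)=kA(1)$, we can replace $A$ by the constant $A(1)$. So we may take $f$ convex, and $k=1$ gives $f(1)=0$.

Adding a multiple of $u-1$ to $f$ does not change $G$. First use this freedom to make $f\ge0$. Then $G\le k$, with $k=\lfloor u\rfloor+2$, gives $f(u)\le u+2$. Thus $f$ extends continuously to 0 and has a finite slope at infinity. Now use the same freedom to make that slope zero.

By (6), $J=I_f$ for simple profiles with uniform $p$. Splitting outcomes extends this to rational profiles, and Lemma 1 extends it to all predictors. By III.1, $f(0)=1$ and $f$ is not affine near 1. This is case (i) of Theorem 1.

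### A.5 The case $\alpha>1$: a functional on paths

Put $r=\alpha-1>0$. Let $\mathcal Z$ be the space of continuous, compactly supported functions on $\mathbb R$ with finitely many linear pieces. Let $\mathcal K\subset\mathcal Z$ consist of those whose slopes all exceed $-1$.

A simple profile corresponds to paths
$$z_x(t)=\int_{-\infty}^t(u_x-1)\in\mathcal K,\qquad \sum_xp_xz_x=0 .$$
On $[0,1]$, these are the functions $F_{Y|X=x}-F_Y$. Reflection acts on paths by $z(t)\mapsto-z(-t)$, and dilation by $z\mapsto\lambda z(\cdot/\lambda)$.

By (W4), $W$ is affine on the finitely supported probability measures $\pi$ on $\mathcal K$ with mean zero. Extending it linearly to all finitely supported signed measures gives
$$W(\pi)=\int d(z)\,\pi(dz)$$
for some $d:\mathcal K\to\mathbb R$ with $d(0)=0$. The function $d$ is convex. To see this, balance two outcomes $z,z'$ by a small negative multiple of their weighted mean, and then merge $z$ and $z'$.

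The limit $d_0(z)=\lim_{t\downarrow0}d(tz)/t$ is therefore finite and sublinear on $\mathcal Z$. Define
$$e=d-d_0,\qquad N(z)=d_0(z)+d_0(-z),\qquad W_0(\pi)=\int d_0\,d\pi,$$
$$\Gamma(z)=e(z)+N(z)=d(z)+d_0(-z).$$
All four are nonnegative, $N$ is a seminorm, and $\Gamma$ is convex on $\mathcal K$.

Although $d$ is not unique, these four quantities are determined by $W$. Indeed, $W_0(\pi)=\lim_{t\downarrow0}W(\pi_t)/t$, where $\pi_t$ is the image of $\pi$ under $z\mapsto tz$. Also $N(z)=2W_0(\frac12\delta_z+\frac12\delta_{-z})$, and
$$e(z)=\lim_{t\downarrow0}\frac2t\Big[W\big(\tfrac t2\delta_z+\tfrac{1-t}2\delta_0+\tfrac12\delta_{-tz}\big)-W\big(\tfrac12\delta_{tz}+\tfrac12\delta_{-tz}\big)\Big].$$
Hence they inherit (W2) and (W3). They are invariant under translation and reflection, they scale by $\lambda^\alpha$ under dilation, and they are additive over non-overlapping intervals.

A *tent* is a nonnegative path with exactly two linear pieces on its support. The following is an elementary relative of the extreme-point results in [18].

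**Lemma 2.** *Every nonnegative $z\in\mathcal K$ supported in an interval $I$ is a convex combination of sums of non-overlapping tents in $\mathcal K$, supported in $I$.*

*Proof.* Choose $\rho\in(0,1)$ with $z'\ge-\rho$. The nonnegative paths on the grid of $z$ that vanish at its ends and have slopes at least $-\rho$ form a polytope. Consider an extreme point and a maximal interval on which it is positive. If two cells in that interval had slope above $-\rho$, the nodes between them could be shifted both up and down. The first cell is rising, so all the others have slope $-\rho$. ∎

**Lemma 3.** *There is $C_0$ such that $\Gamma(z)\le C_0L^\alpha$ whenever $z\in\mathcal K$ is supported in an interval of length $L$. Moreover, $\Gamma(T)>0$ for some tent $T$.*

*Proof.* By additivity, reflection, scaling and Lemma 2, it suffices to bound $N$ and $e$ on tents in $\mathcal K$ with base $[0,1]$. These have the form $T=\rho(1-\varepsilon)T_\varepsilon$, where $0<\rho<1$ and $T_\varepsilon$ has height 1 and apex at $\varepsilon$.

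If $|z'|\le M$ and $t<1/M$, then (W1) gives $tN(z)\le d(tz)+d(-tz)\le2L^\alpha$. So $N(z)\le2ML^\alpha$, and $N(T_\varepsilon)\le8$ for $\varepsilon\in[\frac14,\frac34]$.

For $\varepsilon<\frac14$, the path $T_\varepsilon-\frac{1-2\varepsilon}{1-\varepsilon}T_{2\varepsilon}$ is a symmetric tent with base $[0,2\varepsilon]$ and height at most 1. Therefore
$$N(T_\varepsilon)\le N(T_{2\varepsilon})+2^{\alpha+1}\varepsilon^r .$$
Summing a geometric series bounds $N(T_\varepsilon)$ uniformly. The case $\varepsilon>\frac34$ is symmetric.

To bound $e(T)$, divide $[0,1]$ into $\lfloor1/\varepsilon\rfloor$ cells of length $\varepsilon$ and a remainder. Let $X$ be the index of the part containing $Y$, and consider $X^{(\rho)}$. The path of a full cell has the same two slopes as $T$. For some $y\in[0,1]$, it consists of a reflected copy of $T$ dilated by $y$, followed by a copy dilated by $1-y$. Its value of $e$ is thus $(y^\alpha+(1-y)^\alpha)e(T)\ge2^{-r}e(T)$. The full cells have total probability at least $\frac12$, so
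$$1\ge W(\pi)\ge\int e\,d\pi\ge2^{-r-1}e(T).$$

Finally, a symmetric tent $T\in\mathcal K$ satisfies $2\Gamma(T)=\Gamma(T)+\Gamma(-T)\ge d(T)+d(-T)>0$, by (W1). ∎

### A.6 The size of the functional

Call a path *rational* if its knots and its values at the knots are rational.

**Proposition 1.** *We have $r\ge1$. There are $c,C>0$ such that every rational $z\in\mathcal K$ satisfies*
$$C^{-1}\int|z|^r\le\Gamma(z)\le C\int|z|^r,\tag{7}$$
$$\lim_{t\downarrow0,\ t\in\mathbb Q}t^{-r}\,\Gamma(tz)=c\int|z|^r.\tag{8}$$
*If $r=1$, then $\Gamma(z)=c\int|z|$. The upper bound in (7) holds for all $z\in\mathcal K$.*

*Proof.* By additivity and reflection, we may assume that $z\ge0$. Write $\bar z_I$ for the mean of $z$ over $I$. In the manner of a cell formula in homogenization [6], let $c\ge0$ be the largest constant such that
$$\Gamma(z)\ge c\,|I|\,\bar z_I^{\,r}\tag{9}$$
for all rational $z\ge0$ in $\mathcal K$ supported in an interval $I$ with rational endpoints.

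**Step 1: plateaus.** For each $\eta\in(0,1)$ there is $R$ with the following property. For every height $h>0$ and bounded interval $I$, there is a path $P$ supported in $I$ such that
$$0\le P\le h,\qquad |P'|\le\eta,\qquad \Gamma(P)\le(c+\eta)h^r|I|,$$
and $P=h$ at all points of $I$ at distance at least $Rh$ from its ends.

To construct $P$, choose a nonzero rational $z\ge0$ on a rational interval $[0,L]$, with mean $h_0$ and $\Gamma(z)\le(c+\eta)Lh_0^r$. By scaling, it suffices to treat $h=h_0$. Choose an integer $q$ such that the knots of $z$ are multiples of $L/q$.

Place $n$ copies of $z$ side by side, and let $P$ be the average of the translates of this train by $jL/q$, $0\le j<Mq$. For the infinite periodic train, the same average is $L/q$-periodic and linear between grid points, so it equals $h_0$. Hence $0\le P\le h_0$, and $P=h_0$ on $[ML,nL]$.

The average of the slopes telescopes, giving $|P'|\le\max z/(ML)$. This is at most $\eta$ for large $M$. Convexity gives $\Gamma(P)\le n\Gamma(z)$. Finally, take the largest $n\ge0$ with $(n+M)L\le|I|$, or $P=0$ if there is none, and put $R=(M+1)L/h_0$.

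**Step 2: the bound $r\ge1$ and the case $r=1$.** Let $T\in\mathcal K$ be a tent of base length $L$ and height $h$, and let $Z$ consist of $n$ adjacent copies of $T$. Fix $s,\theta\in(0,1)$ and put $\kappa=(1-\theta)/\theta$. With $\eta<1/\kappa$, take a plateau $P$ that equals $sh/\kappa$ on the support of $Z$ and is supported in an interval of length $nL+O(1)$. Then
$$\theta Z=\theta(Z-\kappa P)+(1-\theta)P .$$
The path $Z-\kappa P$ lies in $\mathcal K$. It consists of $n$ copies of $T$ dilated by $1-s$, of $n-1$ reflected copies dilated by $s$, and of two end pieces of bounded length.

Apply convexity and Lemma 3, divide by $n$, and let $n\to\infty$ and then $\eta\to0$. This gives
$$\Gamma(\theta T)\le\theta\big((1-s)^\alpha+s^\alpha\big)\Gamma(T)+c(1-\theta)^{1-r}(\theta sh)^rL.\tag{10}$$
The map $\theta\mapsto\Gamma(\theta T)$ is convex on a neighbourhood of 1, and hence continuous at 1. If $r<1$ or $c=0$, letting $\theta\uparrow1$ in (10) gives $\Gamma(T)=0$ for every tent. This contradicts Lemma 3. Therefore $r\ge1$ and $c>0$.

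If $r=1$, the same limit gives $2s(1-s)\Gamma(T)\le cshL$. Dividing by $s$ and letting $s\downarrow0$ yields $\Gamma(T)\le c\int T$. By Lemma 2, $\Gamma(z)\le c\int z$ for all $z\ge0$ in $\mathcal K$. For rational $z$, the reverse inequality is (9).

**Step 3: the upper bound.** Let $z\ge0$ be supported in $[0,L]$, and let $\eta>0$ be rational. Starting from $a_0=0$, put
$$h_k=z(a_k),\qquad \ell_k=2h_k+\eta,\qquad a_{k+1}=a_k+\ell_k,$$
and stop at the first $a_n\ge L$. Write $I_k=[a_k,a_{k+1}]$ and $A=\sum_kh_k^\alpha$.

Since $z'>-1$, we have $z(a_k+s)\ge h_k-s$ for $s\ge0$, and $z\le h_{k+1}+\ell_k$ on $I_k$. Also $n\eta^\alpha\to0$ as $\eta\to0$. Therefore
$$A\le\alpha\int z^r,\qquad \sum_k\ell_k^\alpha\le4^\alpha A+o(1),\qquad \int z^r\le C_\alpha A+o(1),\tag{11}$$
where $C_\alpha$ depends only on $\alpha$.

Define a path $g$, vanishing outside $[a_0,a_n]$, by setting $g(a_k)=(-1)^kh_k$ and requiring $g(t)$ to be an affine function of $t+z(t)$ on each $I_k$. Across $I_k$, the function $t+z(t)$ increases by $h_k+h_{k+1}+\eta$. Hence $|g'|<1+z'$, so $z\pm g\in\mathcal K$.

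Each of $z\pm g$ vanishes at every second point $a_k$. Convexity, additivity and Lemma 3 give
$$\Gamma(z)\le\tfrac12\Gamma(z+g)+\tfrac12\Gamma(z-g)\le2^rC_0\sum_k\ell_k^\alpha .$$
Letting $\eta\to0$ and using (11) proves that $\Gamma(z)\le C_1\int|z|^r$ on $\mathcal K$.

**Step 4: the lower bound.** Let $z\ge0$ be rational. Take any rational points $a_0<\dots<a_n$ enclosing its support, and define $I_k$, $h_k$ and $A$ as before. Put
$$\|g\|_*=\Big(\sum_k|I_k|\,|\bar g_{I_k}|^r\Big)^{1/r}.$$
This is a seminorm, and it is at most the $L^r$ norm. For rational $\theta\in(0,1)$, let
$$v(t)=\max_k\Big(\theta h_k-\tfrac{1-\theta}2|t-a_k|\Big)_+,\qquad w=\theta z-v .$$
Then $\int v^r\le4\theta^\alpha A/(1-\theta)$. The path $w$ is a convex combination of $z$ and $-v/(1-\theta)\in\mathcal K$. By Step 3,
$$\Gamma(w)\le\Gamma(z)+C_1(1-\theta)^{1-r}\int v^r .$$

On the other hand, $w_+$ is rational, vanishes at each $a_k$, and satisfies $|w_+-\theta z|\le v$. So additivity and (9) give
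$$\Gamma(w)^{1/r}\ge\Gamma(w_+)^{1/r}\ge c^{1/r}\|w_+\|_*\ge c^{1/r}\big(\theta\|z\|_*-\|v\|_r\big).$$
Combining these estimates, we obtain
$$\Gamma(z)^{1/r}\ge\theta\Big(c^{1/r}\|z\|_*-\frac{C_2(\theta A)^{1/r}}{1-\theta}\Big),\tag{12}$$
where $C_2$ does not depend on $z$, $\theta$ or the partition.

Now use the partition of Step 3. If $h_k\ge\eta$, then $\ell_k\le3h_k$ and $\int_{I_k}z\ge h_k^2/2$, so $\bar z_{I_k}\ge h_k/6$. The other indices contribute $o(1)$ to $A$. Hence $\|z\|_*^r\ge6^{-r}A-o(1)$. Fix $\theta$ so small that $C_2\theta^{1/r}/(1-\theta)\le c^{1/r}/12$. Then (11) and (12) give the lower bound in (7).

**Step 5: the limit.** Apply (12) to $tz$ with a fixed partition. Now $A^{1/r}=o(t)$. Let $t\downarrow0$, then let $\theta\uparrow1$ and refine the partition. This gives $\liminf t^{-r}\Gamma(tz)\ge c\int z^r$.

For the reverse inequality, fix $\theta$, a partition, and $\eta<(1-\theta)/2$. Let $P$ be the sum of plateaus in the intervals $I_k$ with heights $tz(a_k)/\theta$, omitting zero heights. For small $t$, the path $Q=(tz-\theta P)/(1-\theta)$ lies in $\mathcal K$, and $tz=\theta P+(1-\theta)Q$.

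As $t\downarrow0$, the function $\theta P/t$ converges boundedly a.e. to the step function $\hat z$ that equals $z(a_k)$ on $I_k$. By Steps 1 and 3,
$$\limsup_{t\downarrow0}t^{-r}\Gamma(tz)\le(c+\eta)\theta^{1-r}\int\hat z^{\,r}+C_1(1-\theta)^{1-r}\int|z-\hat z|^r .$$
Let $\eta\to0$, refine the partition, and then let $\theta\uparrow1$. This proves (8). ∎

### A.7 Completion of the proof of Theorem 1

Suppose first that $r>1$. For $z\in\mathcal Z$ and small $t$, we have $tN(z)\le\Gamma(tz)=O(t^r)$. So $N=0$ and $d_0$ is linear. Hence $W_0=0$ and $W(\pi)=\int\Gamma\,d\pi$. Now (7) and Lemma 1 give case (ii). In addition, (8) gives a constant $c'>0$ such that, for every rational profile,
$$\lim_{t\downarrow0,\ t\in\mathbb Q}t^{-r}J(Y|X^{(t)})=c'\Lambda_r(Y|X).\tag{13}$$

Suppose now that $r=1$. For rational $z\in\mathcal Z$,
$$N(z)=\lim_{t\downarrow0}\Gamma(tz)/t=c\int|z| .$$
Thus $e$ vanishes on rational paths in $\mathcal K$, and $W=W_0$ on rational profiles.

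Fix $p$ and regard $W_0$ as a function of tuples $\mathbf z=(z_x)$ with $\sum p_xz_x=0$. It is sublinear and nonnegative, so for rational tuples
$$|W_0(\mathbf z)-W_0(\mathbf w)|\le\sum_xp_xN(z_x-w_x)=c\sum_xp_x\int|z_x-w_x| .$$
Any such $\mathbf z$ can be approximated in $L^1$ by rational tuples $w_x=\sum_ja_{xj}Q_j$, where the $Q_j\ge0$ are non-overlapping trapezoids and $\sum_xp_xa_{xj}=0$. For each $j$, the positive and negative parts of $(a_{xj})_x$ have the same mean. Therefore
$$\sum_xp_x\,d_0(a_{xj}Q_j)=\tfrac12N(Q_j)\sum_xp_x|a_{xj}| .$$
By additivity and approximation, $W_0(\mathbf z)=\frac c2\sum_xp_x\int|z_x|$. Lemma 1 shows that $J$ is a constant multiple of $\Lambda_1$, and taking $X=Y$ shows that the constant is 1. Together with A.1, A.2 and A.4, this proves Theorem 1. ∎

### A.8 The constants in case (ii) are needed

Take a smooth $g\ge0$ on $\mathbb R^2$ with $g(a,b)=g(-b,-a)$ and $g(\frac52,\frac{11}2)>0$, supported in $[2,3]\times[5,6]$ and its mirror image. For $z\in L^2[0,1]$, put
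$$R(z)=\iint_{s<t}(t-s)\,g\Big(\frac{z(s)}{t-s},\frac{z(t)}{t-s}\Big)\,ds\,dt .$$
On the support of the integrand, $t-s$ lies between $|z(s)|/6$ and $|z(s)|/2$, and likewise with $z(t)$. The second derivative of the integrand in a direction $h$ is bounded there by a constant times $(h(s)^2+h(t)^2)/(t-s)$. Integrating gives $|R''(z)[h,h]|\le C\int h^2$. Hence $z\mapsto6\int z^2+\varepsilon R(z)$ is convex and continuous for small $\varepsilon>0$.

For uniform $Y$, define
$$J(Y|X)=\xi(Y|X)+\varepsilon\,\mathbb E\,R(F_{Y|X}-F_Y).$$
If $t+z(t)$ is nondecreasing, then pairs $s,t$ separated by a zero of $z$ contribute nothing to $R$. So $J$ satisfies III.6 with $\alpha=3$. It is reflection invariant and linear under pooling. The added term vanishes when $Y$ is a function of $X$, because the paths then decrease on each interval of constant sign. Jensen's inequality and convex duality, as in Section 3, give the remaining properties among III.1–6.

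However, $J(Y|X)>\xi(Y|X)$ when $X$ is the quartile containing $Y$, since the path for the first quartile rises from zero with slope 3. Thus $J$ falls under case (ii) with $r=2$, but differs from $\Lambda_2$.
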